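# Regret Monitoring in Potential Games With Ties: Convergence to the Equilibrium Set and Settling Times

Claude

*Autonomous unpublished manuscript*

*We consider vehicles that negotiate target assignments by generalized regret monitoring with fading memory and inertia. Arslan, Marden, and Shamma proved that this mechanism converges to a pure Nash equilibrium in ordinal potential games where no vehicle is ever indifferent between two targets. We remove that hypothesis and leave the mechanism unchanged. In every finite ordinal potential game, with discount factors in $(0,1)$ and inertia bounded away from 0 and 1, almost surely all but finitely many proposals are pure Nash equilibria and the potential is eventually constant. The number of nonequilibrium proposals has an exponential tail. If no two pure equilibria differ in just one vehicle's target, the proposals converge to a single equilibrium. We then study the time of the last nonequilibrium proposal. Its tail is exponential for the soft-max rule. For regret matching with rational utilities, discount factors, and initial regrets, its tail is at most $\exp(-\Omega(\log^* t))$. Finally, we show that this order is attained in a problem with three vehicles, one target, and a single tie.*

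## 1 Introduction

In the game-theoretical approach to vehicle-target assignment, a planner gives each vehicle a utility that is aligned with a global objective, and the vehicles negotiate by running a learning algorithm. Arslan, Marden, and Shamma [1] observed that aligned utilities form an ordinal potential game [2]. They introduced "generalized regret monitoring with fading memory and inertia," a mechanism derived from regret matching [3]. Their Theorem 4.1 states that it converges almost surely to a pure Nash equilibrium, provided that no vehicle is ever indifferent between two targets.

This proviso excludes many assignment problems. A vehicle is indifferent between two identical unattended targets. It may also be indifferent between staying idle and joining an engagement that is already certain to succeed, as in Example 3.1 of [1] with wonderful life utilities. Ties matter to the mechanism because a vehicle keeps randomizing among tied targets that have positive regret. Its moves can create profitable deviations for the others long after an equilibrium has been reached.

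The closest subsequent results also exclude ties. These are the extension of the theorem to weakly acyclic games [4] and the convergence theorem for joint strategy fictitious play with inertia [5]. Better-reply processes with inertia [6] and finite-memory regret matching [7] reach pure equilibria in weakly acyclic games, but they are different mechanisms with finitely many states. Recent work on regret matching in potential games mostly concerns exact potentials and expected payoffs. In that setting, rates are known for the variant that clips negative regrets [8,9], and Lin et al. [10] show that ordinary regret matching converges under alternating updates but can fail under simultaneous ones. They also show that with sampled actions, and with neither discounting nor inertia, it may never propose a pure equilibrium. To our knowledge, no earlier result covers the mechanism of [1] in potential games with arbitrary ties.

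This paper supplies such a result. Under the standing assumptions on discounting, inertia, and the response rule, we show that the proposals almost surely enter and remain in the set of pure equilibria of any finite ordinal potential game. The theorem holds in a larger class of games, which also contains the weakly acyclic games without ties treated in [4].

The proof in [1] exhibits a fixed probability of absorption within a fixed number of steps. No such estimate exists when there are ties. We give a game with one tie in which, under regret matching, the probability of a nonequilibrium proposal after time $t$ is at least of order $e^{-\beta\log^*t}$ for some $\beta>0$. Here $\log^*$ is the inverse of the tower function. We also prove an upper bound of the same form whenever the data are rational. The exponential lower bound in [8] concerns games of growing size, whereas this phenomenon occurs in one fixed game.

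Section 2 describes the games. Section 3 reviews the mechanism and proves the convergence theorem. Section 4 gives upper and lower bounds on the settling time, and Sec. 5 closes with the remaining questions.

## 2 Game-Theoretical Formulation With Ties

There are $n$ vehicles. Vehicle $i$ has a finite target set $\mathcal A_i$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_n$. Let $m=\sum_i|\mathcal A_i|$. The *gain* of vehicle $i$ from switching to $b\in\mathcal A_i$ at the profile $a$ is

$$g_i^b(a)=U_i(b,a_{-i})-U_i(a)$$

and $g_i(a)$ is the vector of these gains. A profile is a *pure Nash equilibrium* if no gain is positive. We write $\mathcal E$ for the set of such profiles. An equilibrium is *strict* if $g_i^b(a)<0$ whenever $b\ne a_i$. A *tie* occurs when $g_i^b(a)=0$ for some $b\neq a_i$.

A game is an *ordinal potential game* [2] if there is a function $\phi$ such that $g_i^b(a)$ and $\phi(b,a_{-i})-\phi(a)$ always have the same sign (positive, zero, or negative). It is a *best-response potential game* [11] if $U_i(\cdot,a_{-i})$ and $\phi(\cdot,a_{-i})$ always have the same maximizers. It is *weakly acyclic* if from every profile some sequence of strictly profitable unilateral switches leads to $\mathcal E$. The following definition isolates what our proof uses.

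**DEFINITION 2.1 (RANKED GAMES).** *A game is* ranked *by $\phi:\mathcal A\to\mathbb R$ if*

*(G1) for every $a\notin\mathcal E$, there are $i$ and $b$ with $g_i^b(a)>0$ and $\phi(b,a_{-i})>\phi(a)$, and*

*(G2) for every $a\in\mathcal E$ and all $i$ and $b$ with $g_i^b(a)=0$, we have $\phi(b,a_{-i})\ge\phi(a)$.*

The existence of a function satisfying (G1) is a known characterization of weak acyclicity [12]. Condition (G2) adds that a tied move out of an equilibrium does not lower $\phi$.

**PROPOSITION 2.1.** *Ordinal potential games and best-response potential games are ranked by their potentials. Weakly acyclic games whose pure equilibria are all strict are ranked.*

*Proof.* The ordinal case is immediate. In a best-response potential game, (G1) follows by moving a vehicle that is not best responding to a best response. In (G2), both $a_i$ and $b$ maximize $\phi(\cdot,a_{-i})$. In the last case, let $-\phi(a)$ be the length of a shortest improvement sequence from $a$ to $\mathcal E$. Then (G1) holds, and (G2) concerns only $b=a_i$. □

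In particular, any vehicle utilities that are aligned with a global utility $U_g$ in the sense of [1] are ranked by $U_g$.

## 3 Negotiation Mechanism

### 3.1 Review: Generalized Regret Monitoring With Fading Memory and Inertia

Fix any initial profile $a(1)$ and any initial regret vectors $R_i(0)\in\mathbb R^{\mathcal A_i}$. In [1], the initial regrets are zero and the regret index is shifted by one. After the proposal $a(k)$, vehicle $i$ computes

$$R_i(k)=(1-\rho_i)R_i(k-1)+\rho_i\,g_i(a(k))\tag{1}$$

Let $\mathcal F_k$ denote the history through step $k$. Given $\mathcal F_k$, the vehicles draw their next proposals independently. Vehicle $i$ uses the distribution

$$\alpha_i(k)\,\mathrm{RM}_i(R_i(k))+[1-\alpha_i(k)]\,\mathbf v^{a_i(k)}\tag{2}$$

where $\mathbf v^{b}$ is the point mass at $b$ and the *response rule* $\mathrm{RM}_i$ maps regret vectors to distributions on $\mathcal A_i$.

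**ASSUMPTION 3.1.** *Each $\rho_i$ lies in $(0,1)$. Each $\alpha_i(k)$ is $\mathcal F_k$-measurable and lies in $[\varepsilon,1-\varepsilon]$, for a constant $\varepsilon>0$.*

The statement in [1] also allows $\rho_i=1$, but this value must be excluded even without ties. With $\rho_i=1$, no regret is positive at an equilibrium, and the rules below then keep randomizing.

Let $\delta$ be the smallest nonzero absolute value of a gain, with $\delta=1$ if all gains vanish. Let $M\ge\delta$ bound the absolute values of all gains and initial regrets. By (1), $M$ bounds all later regrets as well.

**ASSUMPTION 3.2.** *If $x$ has a positive entry, the support of $\mathrm{RM}_i(x)$ is $\{b:x^b>0\}$. Otherwise, $\mathrm{RM}_i(x)$ is uniform. Moreover,*

$$f:=\inf\{\mathrm{RM}_i^b(x):\ 1\le i\le n,\ b\in\mathcal A_i,\ \|x\|_\infty\le M,\ x^b\ge\delta/2\}>0$$

The last condition replaces the continuity assumed in [1]. It follows by compactness if each rule is continuous at vectors with a positive entry. Both rules proposed in [1] satisfy the assumption. When $x$ has a positive entry, they are *regret matching*,

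$$\mathrm{RM}_i^b(x)=\frac{\max(x^b,0)}{\sum_c\max(x^c,0)}\tag{3}$$

and the *soft-max rule* with a fixed parameter $\tau>0$,

$$\mathrm{RM}_i^b(x)=\frac{e^{x^b/\tau}\,I\{x^b>0\}}{\sum_{c:\,x^c>0}e^{x^c/\tau}}\tag{4}$$

### 3.2 Convergence in the Presence of Ties

For a game ranked by $\phi$, let $L$ be the number of values of $\phi$. Let $N$ be the least positive integer with $(1-\rho_i)^N(M+\delta)\le\delta/2$ for all $i$, and put

$$H=N+2,\qquad K=(n+1)L(2m+3),\qquad p=\varepsilon^{nH}\min(f,1/m)$$

**THEOREM 3.1.** *Let the game be ranked by $\phi$, for example an ordinal potential game with arbitrary ties, and let Assumptions 3.1 and 3.2 hold. Then, almost surely, there is a finite step after which every proposal $a(k)$ is a pure Nash equilibrium and $\phi(a(k))$ is constant. The total number $Z$ of nonequilibrium proposals satisfies*

$$\mathbf{Prob}\{Z\ge jHK\}\le(1-p^K)^j,\qquad j=1,2,\ldots\tag{5}$$

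*Proof.* The argument consists of five claims and a final step. The first two claims, and the device of repeating a profile through inertia, come from [1]. The new part is the treatment of unbounded stretches of equilibrium play in Claims 3.4 and 3.5, together with an index that measures progress across them.

Define

$$P_i(k)=\{b:R_i^b(k)>0\},\qquad S_i(k)=\begin{cases}P_i(k)&\text{if }P_i(k)\ne\emptyset\\ \mathcal A_i&\text{otherwise}\end{cases}$$

Thus $S_i(k)$ is the support of $\mathrm{RM}_i(R_i(k))$. Vehicle $i$ is *committed* at step $k$ if $a_i(k)\in P_i(k)$. Let $C(k)$ be the number of committed vehicles, and let $D(k)=\sum_i|P_i(k)|$.

The first claim shows that commitment is permanent.

**CLAIM 3.1.** *If $a_i(k+1)\in P_i(k)$, then vehicle $i$ is committed at step $k+1$. A committed vehicle stays committed.*

*Proof.* The target that is proposed has zero gain, so (1) multiplies its regret by $1-\rho_i>0$. If vehicle $i$ is committed at step $k$, both terms of (2) are supported on $P_i(k)$. □

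The second claim records how the regrets respond to equilibria and to repetition.

**CLAIM 3.2.** *If $a(k+1)\in\mathcal E$, then $P_i(k+1)\subseteq P_i(k)$ for all $i$. If $a(k+1)=\cdots=a(k+u)=a$ with $u\ge N$, then*

$$g_i^b(a)>0\Rightarrow R_i^b(k+u)\ge\delta/2,\qquad g_i^b(a)<0\Rightarrow R_i^b(k+u)\le-\delta/2$$

*Proof.* Gains at an equilibrium are nonpositive, which gives the first assertion. For the second, $R_i(k+u)=wR_i(k)+(1-w)g_i(a)$ with $w=(1-\rho_i)^u$. A positive gain therefore gives $R_i^b(k+u)\ge\delta-w(M+\delta)\ge\delta/2$. The negative case is symmetric. □

By inertia, the current profile is repeated with conditional probability at least $\varepsilon^n$ at every step. We refer to this as *holding* the profile.

Call step $k$ *calm* if

1. $a(k)\in\mathcal E$,
2. $a_i(k)\in S_i(k)$ for all $i$, and
3. $g_i^b(a(k))=0$ for all $i$ and all $b\in S_i(k)$.

Set

$$\psi(k)=\begin{cases}-2D(k)&\text{if step }k\text{ is calm}\\ 1-2D(k)&\text{if }a(k)\in\mathcal E\text{ and step }k\text{ is not calm}\\ 2&\text{if }a(k)\notin\mathcal E\end{cases}$$

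The *progress index* is the triple

$$\Lambda(k)=\big(C(k),\ \phi(a(k)),\ \psi(k)\big)$$

ordered lexicographically. It takes at most $K$ values, and its first entry never decreases by Claim 3.1.

The third claim says that progress can be made quickly from a step that is not calm.

**CLAIM 3.3.** *If step $k$ is not calm, then $\mathbf{Prob}\{\Lambda(k+H)>\Lambda(k)\mid\mathcal F_k\}\ge p$.*

*Proof.* Write $a=a(k)$. At least one of the following four cases applies.

*Case 1: $a_i\notin S_i(k)$ for some $i$.* Then $P_i(k)\ne\emptyset$ and vehicle $i$ is not committed. With probability at least $\varepsilon$, its next proposal lies in $P_i(k)$. Then $C(k+H)>C(k)$.

*Case 2: $a\notin\mathcal E$.* Choose $i$ and $b$ as in (G1). Hold $a$ for $N$ steps, so that $R_i^b(k+N)\ge\delta/2$. Then let vehicle $i$ alone switch to $b$, and hold for one more step. This has probability at least $\varepsilon^{nH}f$ and gives $\phi(a(k+H))>\phi(a)$.

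*Case 3: $a\in\mathcal E$, and $g_i^b(a)<0$ for some $i$ and some $b\in P_i(k)$.* Hold $a$ for $H$ steps, which has probability at least $\varepsilon^{nH}$. By Claim 3.2, no set $P_j$ acquires an element and $P_i$ loses $b$. Hence $\phi$ is unchanged, and $\psi(k+H)\ge2-2D(k)>\psi(k)$.

*Case 4: $a\in\mathcal E$, and for some $i$ and $b$ we have $P_i(k)=\emptyset$ and $g_i^b(a)<0$.* Let vehicle $i$ alone switch to $b$, which has probability at least $\varepsilon^n/m$. Hold the new profile for $N$ steps. At that profile the gain from returning to $a_i$ is positive, so $P_i(k+N+1)\ne\emptyset$. With probability at least $\varepsilon$, the next proposal of vehicle $i$ lies in this set. The whole event has probability at least $\varepsilon^{nH}/m$ and gives $C(k+H)>C(k)$. □

Now suppose that step $s$ is calm. Write $S_i=S_i(s)$ and define

$$G=\{a\in\mathcal E:\ \phi(a)=\phi(a(s)),\ \ g_i^b(a)=0\text{ for all }i\text{ and all }b\in S_i\}$$

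Then $a(s)\in G$. Let $\sigma=\inf\{k>s:a(k)\notin G\}$ be the *exit time*, which may be infinite.

The fourth claim shows that the vehicles' options do not change before the exit.

**CLAIM 3.4.** *For $s\le k<\sigma$ and every $i$, we have $P_i(k)=P_i(s)$, both $a_i(k)$ and $a_i(k+1)$ belong to $S_i$, and*

$$R_i^b(k)=(1-\rho_i)^{k-s}R_i^b(s),\qquad b\in S_i\tag{6}$$

*Proof.* We use induction on $k$. If $a_i(k)\in S_i=S_i(k)$, then (2) gives $a_i(k+1)\in S_i$. If also $a(k+1)\in G$, then targets in $S_i$ have zero gain, so their regrets are multiplied by $1-\rho_i$. Targets outside $S_i$ have nonpositive regret and nonpositive gain, so their regrets stay nonpositive. □

An exit may be extremely unlikely at any given step, and several vehicles may move together when it happens. We therefore control where the exit lands, without estimating when it occurs. Define

$$\partial G=\{(b,v_{-i}):\ v\in G,\ 1\le i\le n,\ b\in S_i\}\setminus G,\qquad \kappa=\varepsilon^{n-1}/n$$

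The fifth claim says that a fixed fraction of the exit probability falls on $\partial G$, and that an exit into $\partial G$ is progress.

**CLAIM 3.5.** *For $k\ge s$, on the event $\{k<\sigma\}$,*

$$\mathbf{Prob}\{a(k+1)\in\partial G\mid\mathcal F_k\}\ge\kappa\,\mathbf{Prob}\{a(k+1)\notin G\mid\mathcal F_k\}\tag{7}$$

*Moreover, if $\sigma<\infty$ and $a(\sigma)\in\partial G$, then $\Lambda(\sigma)>\Lambda(s)$.*

*Proof.* All probabilities are conditional on $\mathcal F_k$. As in a standard hybrid argument, change one coordinate at a time by setting

$$w^j=\big(a_1(k+1),\ldots,a_j(k+1),\,a_{j+1}(k),\ldots,a_n(k)\big),\qquad 0\le j\le n$$

Then $w^0\in G$ and $w^n=a(k+1)$. If $w^n\notin G$, the first $w^j$ outside $G$ belongs to $\partial G$, because $a_j(k+1)\in S_j$. Hence

$$\mathbf{Prob}\{a(k+1)\notin G\}\le\sum_{j=1}^n\mathbf{Prob}\{w^j\in\partial G\}$$

The event $\{w^j\in\partial G\}$ depends only on the draws of vehicles $1,\ldots,j$. Independently of these draws, the other vehicles all keep their targets with probability at least $\varepsilon^{n-1}$, and in that case $a(k+1)=w^j$. Each term of the sum is thus at most $\varepsilon^{1-n}\,\mathbf{Prob}\{a(k+1)\in\partial G\}$. This proves (7).

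Next, let $a(\sigma)=(b,v_{-i})\in\partial G$ with $v\in G$ and $b\in S_i$. Since $v\in\mathcal E$ and $g_i^b(v)=0$, condition (G2) gives $\phi(a(\sigma))\ge\phi(a(s))$. Also $C(\sigma)\ge C(s)$. If either inequality is strict, then $\Lambda(\sigma)>\Lambda(s)$. So suppose that both are equalities.

If $a(\sigma)\notin\mathcal E$, then $\psi(\sigma)=2>\psi(s)$. If $a(\sigma)\in\mathcal E$, Claims 3.2 and 3.4 give $P_j(\sigma)\subseteq P_j(s)$ for all $j$. When one of these inclusions is strict, $\psi(\sigma)\ge\psi(s)+2$. When none is strict, $S_j(\sigma)=S_j$ for all $j$. The only way for $a(\sigma)$ to lie outside $G$ is then that some target in some $S_j$ has nonzero gain. Thus step $\sigma$ is not calm, and $\psi(\sigma)=\psi(s)+1$. □

*Final Step: Bounding the Number of Stages.* Define stopping times by $s_0=1$ and

$$s_{j+1}=\begin{cases}s_j+H&\text{if }s_j<\infty\text{ and step }s_j\text{ is not calm}\\ \text{the exit time associated with }s_j&\text{if }s_j<\infty\text{ and step }s_j\text{ is calm}\\ \infty&\text{if }s_j=\infty\end{cases}$$

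Stage $j$ is the interval $[s_j,s_{j+1})$. Call it *successful* if $s_{j+1}=\infty$ or $\Lambda(s_{j+1})>\Lambda(s_j)$. The preceding claims apply at $s_j$ by conditioning on its value.

Given $\mathcal F_{s_j}$, stage $j$ is successful with probability at least $p$. If step $s_j$ is not calm, this is Claim 3.3. If $s=s_j$ is calm, summing (7) over $k$ gives

$$\mathbf{Prob}\{\sigma<\infty,\ a(\sigma)\in\partial G\mid\mathcal F_s\}\ge\kappa\,\mathbf{Prob}\{\sigma<\infty\mid\mathcal F_s\}$$

The event $\{\sigma=\infty\}$ is also a success, so the success probability is at least $\kappa\ge p$.

It follows that stages $j,\ldots,j+K-1$ are all successful with conditional probability at least $p^K$. Since $\Lambda$ cannot increase strictly $K$ times in a row, this event forces $s_{j+K}=\infty$. With $J=\sup\{j:s_j<\infty\}$, we obtain

$$\mathbf{Prob}\{J\ge jK\}\le(1-p^K)^j\tag{8}$$

Thus $J<\infty$ almost surely. Step $s_J$ must be calm with an infinite exit time, so all proposals from $s_J$ onward are equilibria with the same value of $\phi$.

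A stage that starts at a calm step contains no nonequilibrium proposal, and any other stage contains at most $H$. Hence $Z\le HJ$, and (5) follows from (8). □

### 3.3 Limiting Assignments

We now describe the proposals in the final stage. We use Lévy's extension of the Borel–Cantelli lemma [13, Sec. 12.15]: if $B_k\in\mathcal F_{k+1}$, then, almost surely, $B_k$ occurs infinitely often if and only if $\sum_k\mathbf{Prob}\{B_k\mid\mathcal F_k\}=\infty$. Two profiles are *adjacent* if they differ in exactly one vehicle's target.

**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1, the following hold.*

1. *If no two pure equilibria are adjacent, then $a(k)$ converges almost surely to a pure Nash equilibrium.*
2. *If two pure equilibria are adjacent, then under regret matching there are initial conditions from which $a(k)$ almost surely does not converge.*
3. *Under regret matching, the distributions $\mathrm{RM}_i(R_i(k))$ are almost surely eventually constant. They form a possibly mixed Nash equilibrium. Every profile in its support is a pure Nash equilibrium and is proposed infinitely often.*

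*Proof.* For part 1, let $B_k$ be the event that some vehicle changes its target at step $k+1$, and let $B_k'$ be the event that exactly one does. Independence and inertia give

$$\mathbf{Prob}\{B_k'\mid\mathcal F_k\}\ge\varepsilon^{n-1}\max_i\mathbf{Prob}\{a_i(k+1)\neq a_i(k)\mid\mathcal F_k\}\ge\kappa\,\mathbf{Prob}\{B_k\mid\mathcal F_k\}$$

By Theorem 3.1 and the hypothesis, $B_k'$ occurs only finitely often. By Lévy's lemma, so does $B_k$.

For part 2, let $a,a'\in\mathcal E$ differ only for vehicle $i$, which is then indifferent between them. Start at $a$. Give initial regret 1 to each vehicle's target in $a$ and to $a_i'$, and initial regret 0 to every other target. By induction, the sets $P_j(k)$ are constant and the proposals stay in $\{a,a'\}$. Vehicle $i$ switches with probability at least $\varepsilon/2$ at every step.

For part 3, (3) and (6) show that $\mathrm{RM}_i(R_i(k))$ is constant for $k\ge s_J$, with support $S_i(s_J)$. Each profile in $\prod_iS_i(s_J)$ therefore has conditional probability bounded away from zero at all later steps. It is proposed infinitely often, so it belongs to $\mathcal E$. Hence each target in $S_i(s_J)$ is a best response to every profile in the support of the other vehicles' distributions. □

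Part 1 contains the convergence theorems of [1,4] for $\rho_i<1$, and it allows nonstrict equilibria. Part 2 explains why Theorem 3.1 must in general be stated for the equilibrium set. The next example shows that (G2) cannot simply be deleted.

*Example 3.1.* Two vehicles each choose from $\{0,1\}$, with $U_1\equiv0$, $U_2(a)=I\{a_1=a_2\}$, and zero initial regrets. Every improvement sequence has length at most one, and $\phi=U_2$ satisfies (G1). The regrets of vehicle 1 remain zero. From either equilibrium, vehicle 1 therefore switches alone with probability at least $\varepsilon^2/2$. Nonequilibrium proposals occur infinitely often, almost surely.

## 4 Settling Times

Theorem 3.1 bounds the number of nonequilibrium proposals but not their timing. Define the *settling time*

$$T=\min\{k\ge1:\ a(k')\in\mathcal E\text{ for all }k'\ge k\}$$

Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$, and let $\log^*t=\min\{j:\mathrm{tw}(j)\ge t\}$.

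### 4.1 Upper Bounds

**THEOREM 4.1.** *Assume the hypotheses of Theorem 3.1. In each part below, the bound holds for all $t\ge1$, with constants $c,\beta>0$ that do not depend on $t$.*

1. *Suppose that all pure equilibria are strict, or that there is $\omega>0$ such that $\mathrm{RM}_i^b(x)\ge\omega$ whenever $\|x\|_\infty\le M$ and $x^b>0$, as holds for the soft-max rule. Then $\mathbf{Prob}\{T>t\}\le c\,e^{-\beta t}$.*
2. *Suppose that all vehicles use regret matching and that the utilities, the $\rho_i$, and the initial regrets are rational. Then $\mathbf{Prob}\{T>t\}\le c\,e^{-\beta\log^*t}$.*

*Proof.* Call a calm step $s$ *terminal* if $\prod_iS_i(s)\subseteq G$. By Claim 3.4, the exit time of a terminal step is infinite.

*Part 1.* If all pure equilibria are strict, a calm step has $S_i(s)=\{a_i(s)\}$ for all $i$ and is therefore terminal. Under the second hypothesis, we may assume $\omega\le1/m$. At a calm step $s$ that is not terminal, some profile outside $G$ is proposed next with probability at least $(\varepsilon\omega)^n$. Claim 3.5 then gives $\Lambda(s+1)>\Lambda(s)$ with probability at least $\kappa(\varepsilon\omega)^n$.

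Repeat the final step of Theorem 3.1, now ending a stage after one step when it starts at a calm step that is not terminal. The success probability is still bounded below. The number $J'$ of finite stages thus has an exponential tail, and $T\le1+HJ'$.

*Part 2.* Choose an integer $q\ge2$ that clears the denominators of all gains, initial regrets, and parameters $\rho_i$. Induction in (1) shows that $q^{k+1}R_i^b(k)$ is an integer. A positive regret at step $s$ is therefore at least $q^{-s-1}$, and every target in $S_i(s)$ receives probability at least

$$\min\{1/m,\ q^{-s-1}/(mM)\}$$

under $\mathrm{RM}_i(R_i(s))$. Consequently, there is an integer $B\ge2$ such that

$$\prod_i\varepsilon\,\mathrm{RM}_i^{b_i}(R_i(s))\ge B^{-s}\qquad\text{for all }s\ge1\text{ and all }(b_1,\ldots,b_n)\in\prod_iS_i(s)$$

If step $s$ is calm, then by (6) these distributions stay fixed until the exit. So either $s$ is terminal, or each subsequent step before the exit leaves $G$ with conditional probability at least $B^{-s}$. In both cases, for every positive integer $u$,

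$$\mathbf{Prob}\{s+u<\sigma<\infty\mid\mathcal F_s\}\le\exp(-uB^{-s})$$

For all large integers $x$, we have $x+xB^x+H\le2^{2^x}$. Taking $u=xB^x$ shows that the stopping times in Theorem 3.1 satisfy

$$\mathbf{Prob}\{s_\ell\le x,\ \ 2^{2^x}<s_{\ell+1}<\infty\}\le e^{-x}\tag{9}$$

Fix a large $j$ and set $t_\ell=\mathrm{tw}(j+2\ell)$, so that $s_0\le t_0$. If $J<j$ and $s_J>t_j$, then the event in (9) occurs for some $\ell<j$ with $x=t_\ell\ge j$. Since $T\le s_J$, (8) and (9) give

$$\mathbf{Prob}\{T>\mathrm{tw}(3j)\}\le(1-p^K)^{\lfloor j/K\rfloor}+je^{-j}$$

For large $t$, take $j=\lfloor(\log^*t-1)/3\rfloor$, for which $\mathrm{tw}(3j)<t$. The remaining values of $t$ are covered by enlarging $c$. □

### 4.2 A Problem With One Tie

We now show that the order of the bound in part 2 cannot be improved.

*Example 4.1.* Three vehicles each choose between the null target, written 0, and one real target, written 1. Every vehicle's utility is the global utility in Table 1. The wonderful life utilities of [1] give the same gains and hence the same negotiations.

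**Table 1** Global utility in Example 4.1

| $a_1a_2a_3$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $U_g(a)$ | 0 | 0 | −1 | −1 | 1 | 1 | 0 | −1 |

The only tie is that of vehicle 1 between 000 and 100. The pure equilibria are 000, 110, 101, and 011. No two of them are adjacent, so the proposals converge almost surely by Corollary 3.1.

**THEOREM 4.2.** *In Example 4.1, let all vehicles use regret matching under Assumption 3.1, with $a(1)=000$ and zero initial regrets. Then there are $c',\beta'>0$ such that*

$$\mathbf{Prob}\{T>t\}\ge c'e^{-\beta'\log^*t}\qquad\text{for all }t\ge1$$

*If the $\rho_i$ are rational, then $-\ln\mathbf{Prob}\{T>t\}=\Theta(\log^*t)$ as $t\to\infty$.*

*Proof.* Here $\delta=1$ and $M=2$. The gains of vehicles 1, 2, and 3 from changing their own targets are

$$(0,-1,-1)\text{ at }000,\quad(2,1,1)\text{ at }010,\quad(0,1,1)\text{ at }100,\quad(1,2,2)\text{ at }111$$

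Put $\lambda=1/(1-\rho_1)>1$. Call step $k$ *primed* if $a(k)=111$ and

$$R_1^1(k)=2\rho_1\lambda^{2-k}\tag{10}$$

We have $g_1^1=0$ at 000, 100, and 111. Hence (10) persists as long as only these three profiles are proposed.

No regret is positive after step 1, so $a(2)=010$ has probability at least $\varepsilon^3/2$. On that event, $R_1^1(2)=2\rho_1$ and $R_3^1(2)=\rho_3^2$ are the only positive regrets of vehicles 1 and 3. Then $a(3)=111$ with probability at least $\varepsilon^3$. Thus step 3 is primed with probability at least $\varepsilon^6/2$.

From a primed step $k$, consider the following three events in succession.

*Return to 000.* The profile 111 is held for $N$ steps, after which $R_i^0\ge1/2$ for all $i$ by Claim 3.2. Then 000 is proposed for $N$ steps. This has probability at least $\varepsilon^{6N}f^3$. At step $s=k+2N$, vehicles 2 and 3 have positive regret for target 0 only, and $R_1^0(s)\ge\lambda^{-N}/2$. By (10), the number $x=\mathrm{RM}_1^1(R_1(s))$ satisfies

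$$0<x\le\frac{R_1^1(s)}{R_1^0(s)}\le4\lambda^{1-k}$$

*Long wait.* While the profile is 000, vehicles 2 and 3 cannot move, and the two regrets of vehicle 1 decay at the same rate. Vehicle 1 thus switches at each step with conditional probability between $\varepsilon x$ and $x$. The first change occurs at an almost surely finite step $\sigma$, and $a(\sigma)=100$. By a union bound, with probability at least $1/2$,

$$\sigma-s>\frac1{2x}\ge\frac{\lambda^{k-1}}8$$

*Return to 111.* The profile 100 is held for $N$ steps, after which $R_2^1,R_3^1\ge1/2$. Then vehicles 2 and 3 switch together while vehicle 1 stays. This has probability at least $\varepsilon^{3N+3}f^2$, and step $\sigma+N+1$ is primed.

Let $h(y)=\lambda^{y-1}/8$ and $\gamma=\varepsilon^{9N+3}f^5/2$. We have shown that a primed step $k$ is followed, with conditional probability at least $\gamma$, by a primed step $k'>\max\{k,h(k)\}$. Hence, with probability at least $\varepsilon^6\gamma^\ell/2$, there are primed steps

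$$3=k_0<k_1<\cdots<k_\ell,\qquad k_{r+1}\ge h(k_r)$$

Choose a positive integer $y_0$ such that $h(h(y))\ge2^y$ for all $y\ge y_0$. Since $k_{y_0}\ge y_0$ and $h$ is increasing, induction gives $k_{y_0+2j}\ge\mathrm{tw}(j)$. A primed step is not an equilibrium, so

$$\mathbf{Prob}\{T>\mathrm{tw}(j)\}\ge\tfrac12\varepsilon^6\gamma^{y_0+2j}\tag{11}$$

Taking $j=\log^*t$ proves the lower bound. The last assertion follows from part 2 of Theorem 4.1. □

### 4.3 Comparisons

In Example 4.1, the number of nonequilibrium proposals has an exponential tail. Yet (11) shows that under regret matching, $T$, $\log T$, and every fixed iterate of the logarithm (truncated below at zero) have infinite mean. Each wait at 000 shrinks both regrets of vehicle 1, and the excursion that follows refreshes only one of them. Their ratio makes the next wait exponential in the time already elapsed.

The soft-max rule settles with an exponential tail in the same game, because a tiny positive regret still receives a fixed share of the probability. The two rules of [1] thus both have exponential tails in ranked games without ties, but a single tie can separate them.

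## 5 Conclusions

We showed that generalized regret monitoring, with discount factors in $(0,1)$ and inertia bounded away from 0 and 1, settles in the set of pure equilibria of every finite ordinal potential game, whatever its ties. When the vehicle utilities are aligned with a global utility, the global utility is eventually constant, although it need not be optimal. For regret matching with rational data, we determined the worst-case tail of the settling time up to the constant in the exponent.

Three questions remain. Our upper bound for regret matching uses rationality to rule out very close cancellations in the regrets, and we have no rate for arbitrary real data. The constants in (5) depend badly on the size of the game, and better bounds may hold for structured assignment problems. Finally, we have shown that being ranked is sufficient for settling, but we have not characterized all games with ties in which the mechanism settles.

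## Nomenclature

- $|A|$ = cardinality of a finite set $A$
- $I\{\cdot\}$ = indicator of an event
- $\|x\|_\infty$ = largest absolute value of an entry of $x$
- $a_{-i}$ = targets of all vehicles except vehicle $i$
- $\mathcal E$ = set of pure Nash equilibria
- $Z$ = number of nonequilibrium proposals
- $T$ = settling time
- $\mathrm{tw}(j)$ = tower of twos of height $j$
- $\log^*t$ = least $j$ with $\mathrm{tw}(j)\ge t$

## References

[1] Arslan, G., Marden, J. R., and Shamma, J. S., 2007, "Autonomous Vehicle-Target Assignment: A Game-Theoretical Formulation," ASME J. Dyn. Syst., Meas., Control, **129**, pp. 584–596.

[2] Monderer, D., and Shapley, L. S., 1996, "Potential Games," Games Econ. Behav., **14**, pp. 124–143.

[3] Hart, S., and Mas-Colell, A., 2000, "A Simple Adaptive Procedure Leading to Correlated Equilibrium," Econometrica, **68**(5), pp. 1127–1150.

[4] Marden, J. R., Arslan, G., and Shamma, J. S., 2007, "Regret Based Dynamics: Convergence in Weakly Acyclic Games," *Proc. of 6th International Joint Conference on Autonomous Agents and Multi-Agent Systems*, ACM Press, New York.

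[5] Marden, J. R., Arslan, G., and Shamma, J. S., 2009, "Joint Strategy Fictitious Play With Inertia for Potential Games," IEEE Trans. Autom. Control, **54**(2), pp. 208–220.

[6] Young, H. P., 2004, *Strategic Learning and Its Limits*, Oxford University Press, Oxford.

[7] Saran, R., and Serrano, R., 2010, "Regret Matching With Finite Memory," Working Paper 2010-10, Department of Economics, Brown University.

[8] Anagnostides, I., Tewolde, E., Zhang, B. H., Panageas, I., Conitzer, V., and Sandholm, T., 2025, "Convergence of Regret Matching in Potential Games and Constrained Optimization," arXiv:2510.17067.

[9] Dewasurendra, P., and Jayawardhana, S., 2026, "Self-Bounding Regret Matching+ in Potential Games and Product-Simplex Optimization," arXiv:2608.17417.

[10] Lin, T., Qian, Q., Shi, Y., and Li, J., 2026, "Does Regret Matching Converge in Potential Games?" arXiv:2612.30801.

[11] Voorneveld, M., 2000, "Best-Response Potential Games," Econ. Lett., **66**, pp. 289–295.

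[12] Marden, J. R., Arslan, G., and Shamma, J. S., 2009, "Cooperative Control and Potential Games," IEEE Trans. Syst., Man, Cybern., Part B, **39**(6), pp. 1393–1407.

[13] Williams, D., 1991, *Probability With Martingales*, Cambridge University Press, Cambridge.
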